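# How many raster plots can a discrete time spiking network produce?

Claude

*Autonomous unpublished manuscript*

### Sharp bounds for disordered currents, and the width of the edge of chaos.

**Abstract.** We consider discrete time networks of $N$ integrate and fire neurons with leak rate $\gamma\in(0,1)$ and reset to zero. The bias currents are independent, with densities at most $1/\sigma$, and the initial potentials range over all values no more than $R$ below the threshold. We prove that the mean number of infinite raster plots is at most $K^N$, for an explicit $K$ which grows like $\log(R/\sigma)/|\log\gamma|$. This holds for all synaptic weights, time dependent stimuli and spike driven plasticity rules, and uncoupled neurons attain the bound exactly.

For spontaneous dynamics confined to the same range of potentials, this bounds the periods and transients. The distance $d$ from the limit set to the threshold is then, with high probability, at least $K^{-N}$ up to a polynomial factor. For weak disorder the base $K$ is optimal up to an additive constant. At fixed $N$, under an explicit condition that makes a ghost orbit accessible, the event $d<\epsilon$ has probability of order $\epsilon\log(1/\epsilon)$, and on this event the longest period is typically of order $\log(1/\epsilon)$ only. We also obtain exponential bounds for centred Gaussian synapses with zero current.

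---

An observer of a spiking network records the firing times of the neurons, the raster plot, and usually has no control over the initial membrane potentials. Even for a fixed stimulus, the network therefore has a whole set of possible responses. The size of this set measures how much the spikes can reveal about the initial state. Without stimulus, it also limits the lengths of transients and cycles.

Cessac [1] analysed the discrete time model of Soula, Beslon and Mazet [2], known as the BMS model. His central quantity is the distance $d$ between the $\omega$-limit set and the firing threshold. He finds that $d$ is generically positive, that the asymptotic dynamics is then periodic, and that the periods are at most $2^{N\log d/\log\gamma}$. The region where $d$ vanishes is the "edge of chaos" of [1] and of its conductance based extension [3]. But no lower bound on $d$ is given there, and in simulations $d$ decreases quickly with $N$. Thus nothing bounds the periods in terms of the size of the network.

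Generic periodicity has since been proved for many classes of piecewise contractions: in the plane [4], on the interval [5], for continuous time integrate and fire networks [6], and in arbitrary dimension [7, 8]. In dimension greater than one these results are qualitative, and they concern autonomous systems. Counts of itineraries are available for regulatory networks [9] and for feedforward spiking networks [10], with bounds that grow with the observation time. Small margins along one trajectory of a spiking network are estimated in [11], under an independence hypothesis.

We let the network be arbitrary and assume only that its bias currents are not tuned with infinite precision. We ask the following questions.

- How many raster plots can it produce over infinite time, and which networks produce the most?
- How small can $d$ be when $N$ is large?
- How likely is the network to be near the edge of chaos, and how complex is it there?

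Section 1 gives the setting. In section 2 we attach to each raster plot a label whose probability is bounded by a product over the neurons, although the neurons interact. In section 3 we deduce that the largest possible mean number of raster plots is exactly $K^N$. No coupling, stimulus or spike driven learning rule does better than suitably biased isolated neurons. Section 4 treats the other two questions. Random synapses and time dependent inputs are taken up in the discussion.

Some ingredients are borrowed. That the reset makes a potential a function of past spikes is stressed in [1, 3]. Bounding the bad parameters one itinerary at a time is the usual method for piecewise contractions [4, 5, 8]. Perturbing a worst case instance at random is the viewpoint of smoothed analysis [12], and our labels are close in spirit to the witnesses used to count Pareto optima in [13]. Integrating over one site's variable with the others frozen goes back at least to Wegner [14]. To our knowledge, the triangular structure of Lemma 2 and the resulting bounds are new.

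**Warning.** The disorder is frozen: the currents are drawn once, and the dynamics is deterministic. Each estimate covers all the allowed initial conditions simultaneously. Both the reset to a fixed value and the independence between neurons are essential to the proofs.

## 1 General context.

### 1.1 Model definition.

Fix $N\ge1$, a threshold $\theta>0$ and a leak rate $\gamma\in(0,1)$. Put $Z(x)=1$ for $x\ge\theta$ and $Z(x)=0$ otherwise. The potentials obey

$$V_i(t+1)=\gamma V_i(t)\,(1-\eta_i(t))+J_i(t;\eta)+I_i,\qquad \eta_i(t)=Z(V_i(t)).\tag{1}$$

The sequence $\eta=(\eta(t))_{t\ge0}$ in $\{0,1\}^N$ is the *raster plot*, and the constant $I_i$ is the *bias current*. The term $J_i(t;\eta)$ is an arbitrary real function of $t$ and of $\eta(0),\dots,\eta(t)$. We call (1) a *causal network*. This covers stimuli, delays, synaptic responses of any shape, and weights which evolve from given initial values by any rule based on the spikes. The BMS model is the case

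$$J_i(t;\eta)=\sum_{j=1}^N W_{ij}\,\eta_j(t),\tag{2}$$

where we write $V(t+1)=F(V(t))$.

Fix $R>0$ and let $\mathcal M=[\theta-R,+\infty)^N$. The *repertoire* $\mathcal R$ is the set of raster plots of all trajectories with $V(0)\in\mathcal M$. The functions $J_i$ are fixed first, and the currents are then drawn as follows.

**(A1)** The $I_i$ are independent, and each has a density bounded by $1/\sigma$.

All events below are built from projections of Borel sets, so they are measurable.

### 1.2 Spontaneous dynamics.

For the asymptotic dynamics we add a second assumption.

**(A2)** The network is of the form (2), $R\ge\theta$, and almost surely $I_i+\sum_j\min(W_{ij},0)\ge(1-\gamma)(\theta-R)$ for all $i$.

This says that the lower bound $V_{min}$ of [1] is at least $\theta-R$, and it gives $F(\mathcal M)\subset\mathcal M$. Let $\Omega$ be the union of the $\omega$-limit sets of the points of $\mathcal M$, and put

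$$d=\inf_{V\in\Omega}\ \min_i|V_i-\theta|.$$

This is the distance $d(\Omega,\mathcal S)$ from $\Omega$ to the singularity set.

### 1.3 The constant $K$.

Let $s_t=(1-\gamma^t)/(1-\gamma)$ and $\overline{\mathbb N}=\{0,1,2,\dots\}\cup\{\infty\}$. Define

$$p_0=p_\infty=1,\qquad p_t=\min\Big(1,\frac{R\gamma^t}{\sigma s_t}\Big)\quad(1\le t<\infty),\qquad K=\sum_{t\in\overline{\mathbb N}}p_t.\tag{3}$$

Put $\lambda=(1-\gamma)R/\sigma$, so that $p_t=\min(1,\lambda/(\gamma^{-t}-1))$. For finite $t$ we have $p_t\le(1+\lambda)\gamma^t$, and $p_t=1$ exactly when $(1+\lambda)\gamma^t\ge1$. Hence

$$1\le K-\frac{\log(1+\lambda)}{|\log\gamma|}\le2+\frac1{1-\gamma}.\tag{4}$$

## 2 Preliminary results.

### 2.1 An isolated neuron.

Let $I_c=(1-\gamma)\theta$. With this current, an isolated neuron started below $\theta$ approaches $\theta$ without ever firing. This is the basic *ghost orbit* of [1].

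Take now the current $I_c+u$ with $u>0$, a self coupling $w<\gamma\theta$, and no other input. Up to and including the first firing time,

$$V(t)-\theta=\gamma^t\,(V(0)-\theta)+s_tu.\tag{5}$$

After a spike at time $0$, and up to the next one,

$$V(n)-\theta=s_n(u-u_n),\qquad u_n=(\gamma\theta-w)\,\gamma^{n-1}/s_n.\tag{6}$$

So the neuron has period $n\ge2$ exactly when $u_n\le u<u_{n-1}$. Since $u_{n-1}\ge u_n/\gamma$ and $s_n\le1/(1-\gamma)$,

$$u_{n-1}-u_n\ge(1-\gamma)^2(\gamma\theta-w)\,\gamma^{n-2}.\tag{7}$$

When $w=0$ we call this neuron an *oscillator*. A *switch* is a neuron with self coupling $\theta$, a current in $[0,I_c)$ and no other input. It has two fixed points. In one it always fires, and in the other it never does.

### 2.2 The label of a raster plot.

In the rest of section 2 we allow $\mathcal M=\prod_i[a_i,+\infty)$, with $a_i=\theta-R_i$ and $R_i>0$. For any sequence $\eta$ of spiking patterns, put

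$$U_i(t;\eta)=\sum_{n=0}^{t-1}\gamma^{t-1-n}\big(J_i(n;\eta)+I_i\big).\tag{8}$$

This depends on $\eta$ only through $\eta(0),\dots,\eta(t-1)$. For fixed $\eta$ it is affine in $I_i$, with slope $s_t$. If $\tau_i\in\overline{\mathbb N}$ is the first firing time of neuron $i$ along a trajectory with raster plot $\eta$, then

$$V_i(t)=\gamma^tV_i(0)+U_i(t;\eta)\qquad(t\le\tau_i).$$

We record a first spike only if the lowest initial potential would not have produced it.

**Definition 1.** The *label* of $\eta\in\mathcal R$ is the vector $k\in\overline{\mathbb N}^N$ with $k_i=\tau_i$ if $\tau_i<\infty$ and $\gamma^{\tau_i}a_i+U_i(\tau_i;\eta)<\theta$, and $k_i=\infty$ otherwise.

**Definition 2.** For any $k\in\overline{\mathbb N}^N$, the *steered trajectory* $(V^k,\eta^k)$ starts from $V^k(0)=(a_1,\dots,a_N)$. It follows the first equation of (1), with the firing rule

$$\eta_i^k(t)=\begin{cases}0&\text{if }t<k_i<\infty,\\ 1&\text{if }t=k_i,\\ Z(V_i^k(t))&\text{otherwise.}\end{cases}$$

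Let $\Delta_{i,t}$ be the open interval with left endpoint $\theta(1-\gamma^t)$ and length $R_i\gamma^t$.

**Lemma 1.** *Let $\eta\in\mathcal R$ have label $k$ and first firing times $\tau_i$.*

1. *We have $\eta=\eta^k$. Thus distinct raster plots have distinct labels.*
2. *If $1\le k_i<\infty$, then $U_i(k_i;\eta)\in\Delta_{i,k_i}$.*
3. *For $t\ge1$, put $k'_j=\min(\tau_j,t)$ for all $j$. Then $\eta$ and $\eta^{k'}$ agree before time $t$.*

*Proof.* Let $V$ be a trajectory with raster plot $\eta$. Suppose that $\eta$ and $\eta^k$ agree before time $n$, and fix $i$. There are three cases.

- If $n>\tau_i$, both potentials were reset at $\tau_i$ and have received the same inputs since. So $V_i^k(n)=V_i(n)$, and both trajectories use the threshold rule.
- If $n\le\tau_i$ and $k_i$ is finite, then $\eta_i^k(n)=\eta_i(n)$ by Definition 2.
- If $n\le\tau_i$ and $k_i=\infty$, then $V_i^k(n)=\gamma^na_i+U_i(n;\eta)\le V_i(n)$. This is below $\theta$ when $n<\tau_i$. It is at least $\theta$ when $n=\tau_i$, by Definition 1.

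This proves item 1 by induction. The same induction, with only the first two cases, proves item 3.

For item 2, put $t=k_i$. Since $\tau_i\ge1$ we have $V_i(0)<\theta$, and therefore

$$\gamma^t(\theta-R_i)+U_i(t;\eta)<\theta\le V_i(t)<\gamma^t\theta+U_i(t;\eta).\qquad\square$$

### 2.3 The probability of a label.

A neuron which has not yet fired has told the network nothing about its own parameters. The next lemma exploits this. We state it in a form which also applies to random synapses.

**Lemma 2.** *Let $\xi_1,\dots,\xi_N$ be independent random parameters, and suppose that the input function $J_i+I_i$ depends on them only through $\xi_i$. Suppose that*

$$\mathbb P\big(U_i(t;\zeta)\in\Delta_{i,t}\big)\le p_{i,t}$$

*for every finite $t\ge1$ and every deterministic sequence $\zeta$. Put $p_{i,0}=p_{i,\infty}=1$. Then, for every $k\in\overline{\mathbb N}^N$,*

$$\mathbb P(k\text{ is the label of some }\eta\in\mathcal R)\le\prod_{i=1}^Np_{i,k_i}.$$

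*Proof.* List the neurons with $1\le k_i<\infty$ as $i_1,\dots,i_r$, with $k_{i_1}\le\dots\le k_{i_r}$. For such a neuron let $G_i$ be the event $U_i(k_i;\eta^k)\in\Delta_{i,k_i}$. By Lemma 1, if $k$ is a label then all the $G_i$ occur.

In the steered trajectory, a neuron $j$ with $t\le k_j<\infty$ is silent before time $t$, whatever its potential. Hence the block $\eta^k(0),\dots,\eta^k(t-1)$ is a function of those $\xi_j$ for which $k_j<t$ or $k_j=\infty$.

In particular, neither $G_{i_1},\dots,G_{i_{r-1}}$ nor the block of $\eta^k$ before time $k_{i_r}$ depends on $\xi_{i_r}$. Integrating over $\xi_{i_r}$ first gives

$$\mathbb P(G_{i_1}\cap\dots\cap G_{i_r})\le p_{i_r,k_{i_r}}\,\mathbb P(G_{i_1}\cap\dots\cap G_{i_{r-1}}).$$

Repeat this with $i_{r-1},\dots,i_1$. $\square$

## 3 Counting raster plots.

We return to $R_i=R$. Let $H_i$ be the supremum of the finite values of $k_i$ over the labels of all $\eta\in\mathcal R$, and let $H=\max_iH_i$.

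**Theorem 1.** *Consider a causal network satisfying (A1).*

1. *We have $\mathbb E\,\#\mathcal R\le K^N$. In particular the repertoire is almost surely finite.*
2. *Equality holds when $J=0$ and the currents are uniform on $[I_c,I_c+\sigma]$.*
3. *Two raster plots of $\mathcal R$ which agree at times $0,\dots,H$ agree forever. For every integer $h\ge0$,*

$$\mathbb P(H\ge h)\le NK^{N-1}\,\frac{1+\lambda}{1-\gamma}\,\gamma^h.\tag{9}$$

*Proof.* Since $U_i(t;\zeta)$ has slope $s_t$ in $I_i$, Lemma 2 applies with $\xi_i=I_i$ and $p_{i,t}=p_t$. By Lemma 1,

$$\mathbb E\,\#\mathcal R\le\sum_{k\in\overline{\mathbb N}^N}\prod_ip_{k_i}=K^N.$$

Restricting the sum to $h\le k_i<\infty$ gives $\mathbb P(H_i\ge h)\le K^{N-1}\sum_{h\le t<\infty}p_t$, and (9) follows. All finite entries of a label can be read from the raster plot up to time $H$. So this part of the raster plot determines the label, and hence the rest.

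For item 2, consider one isolated neuron with current $I_c+u$, $u>0$. It always fires eventually, and its raster plots correspond one to one to its possible first firing times. Time $0$ is always possible. By (5), the first spike occurs at time $t+1$ exactly when

$$us_t\gamma^{-t}<\theta-V(0)\le us_{t+1}\gamma^{-t-1}.$$

Such an initial condition exists if and only if $us_t\gamma^{-t}<R$, which has probability $p_t$. The mean number of raster plots is therefore $1+\sum_{0\le t<\infty}p_t=K$. For $N$ uncoupled neurons the repertoire is a product of $N$ independent sets. $\square$

**Remarks.**

- **Information.** Whatever the law of the initial condition, the entropy of the entire infinite raster plot, averaged over the currents, is at most $N\log K$. For fixed $\gamma,R,\sigma$, (9) shows that with high probability the first $O(N)$ spiking patterns contain all of it.
- **Exceptional currents exist.** Take $N=1$, $R=\theta$, $I_1=I_c$ and the stimulus $J_1(t)=\theta(\gamma/2)^{t+1}$. Up to the first spike, $V(t)-\theta=\gamma^t(V(0)-2^{-t}\theta)$. Every first firing time occurs, so the repertoire is infinite.

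Bounded densities alone do not give an exponential bound, because a network can compensate for an error shared by all its neurons.

**Proposition 1.** *Let $\sigma<I_c$ and $R=\theta$, and let $\xi$ be uniform on $[0,\sigma]$. There are networks satisfying (A2), with currents $I_i=I_i^0+\xi$ and deterministic $I_i^0$, such that $\#\mathcal R\ge N^{(1-o(1))N}$ for every value of $\xi$, as $N\to\infty$.*

*Proof.* Take $q=\lfloor N/\log N\rfloor$ switches with current $\xi$. Each of the other neurons has current $I_c-\sigma+\xi$ and receives only the weights $\sigma2^{1-l}$ from the switches $l=1,\dots,q$. For each $\xi$, some state of the switches gives these neurons a total current $I_c+u$ with $0<u\le\sigma2^{1-q}$. By (6) they are then oscillators of period $L\ge q\log2/|\log\gamma|-O(1)$. Their phases are arbitrary, so $\#\mathcal R\ge L^{N-q}$. $\square$

## 4 Asymptotic dynamics.

### 4.1 The distance to the singularity set.

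For $0<\epsilon<R$ put $T=T(\epsilon)=\lceil\log(R/\epsilon)/|\log\gamma|\rceil$, so that $R\gamma^T\le\epsilon$.

**Theorem 2.** *Assume (A1) and (A2).*

1. *For $0<\epsilon<R$,*

$$\mathbb P(d<\epsilon)\le NK^{N-1}(2T+3)\,\frac{\epsilon}{\sigma}.\tag{10}$$

2. *Almost surely, $\Omega$ is a finite union of periodic orbits, $\#\Omega\le\#\mathcal R$, and the transient and the period of each raster plot add up to at most $\#\mathcal R$. Thus $\#\Omega$, the longest transient and the longest period each have mean at most $K^N$.*

*Proof.* Fix $i$. For $e\in\{0,1\}$, impose on neuron $i$ the spike train $e,0,0,\dots$. The other neurons then form a causal network of size $N-1$. Let $\mathcal R_i^e$ be its repertoire, each element being completed by the imposed train. This set does not depend on $I_i$, and Theorem 1 gives $\mathbb E\,\#\mathcal R_i^e\le K^{N-1}$. (For $N=1$ it has one element.)

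Suppose that a trajectory of the full network has $|V_i(t)-\theta|<\epsilon$ at a time $t\ge T$. Since $\mathcal M$ is invariant, we may restart the trajectory at any earlier time. This gives two implications.

- **(a)** If the last spike of $i$ before $t$ was at time $t-n$, then $V_i(t)=U_i(n;\zeta)$ for some $\zeta\in\mathcal R_i^1$. So $I_i$ lies in an interval of length at most $2\epsilon$, determined by $n$ and $\zeta$.
- **(b)** If $i$ was silent at times $t-T,\dots,t-1$, then $V_i(t)=\gamma^TV_i(t-T)+U_i(T;\zeta)$ for some $\zeta\in\mathcal R_i^0$, and $V_i(t-T)\in[\theta-R,\theta)$. So $I_i$ lies in an interval of length at most $3\epsilon$, determined by $\zeta$.

Let $X_i(m)$ be the union of the intervals (a) with $n\le m$ and of all the intervals (b). It depends on the currents only through $\mathcal R_i^0$ and $\mathcal R_i^1$, and its Lebesgue measure satisfies

$$|X_i(m)|\le2m\epsilon\,\#\mathcal R_i^1+3\epsilon\,\#\mathcal R_i^0.\tag{11}$$

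Since $X_i(m)$ is independent of $I_i$,

$$\mathbb P\big(I_i\in X_i(m)\big)\le K^{N-1}(2m+3)\,\epsilon/\sigma.\tag{12}$$

If $d<\epsilon$, there are a trajectory, a neuron $i$ and a time $t\ge T$ as above. Either (a) holds with $n\le T$, or (b) holds. So $I_i\in X_i(T)$, and (10) follows.

Almost surely, then, $d>0$ and $\mathcal R$ is finite. The time shift maps $\mathcal R$ into itself, which bounds the transients and periods.

The distance between two trajectories with the same raster plot contracts by a factor $\gamma$ or better at each step. So if a raster plot has eventual period $p$, the differences $V(t+p)-V(t)$ decay exponentially, and $V(t+np)$ converges as $n\to\infty$. The limits lie in $\Omega$, where $F$ is continuous because $d>0$. They therefore form a periodic orbit. By the same contraction, distinct periodic points have distinct raster plots, so $\#\Omega\le\#\mathcal R$. $\square$

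**Remark.** Fix $\gamma,R,\sigma$ and take $\epsilon=N^{-3}K^{-N}$. Then $T=O(N)$, and

$$\mathbb P\big(d<N^{-3}K^{-N}\big)=O(1/N),\tag{13}$$

uniformly over the networks satisfying (A1) and (A2). Even with this value of $d$, the estimate of [1] would bound the periods only by $e^{O(N^2)}$.

### 4.2 The edge of chaos.

We now fix the weights and the law of the currents, and let $\epsilon\to0$. We assume that one neuron can be brought close to a ghost orbit while the others are silent.

**(A3)** For some $i$, we have $W_{ii}<\gamma\theta$, the density of $I_i$ is bounded away from zero on some interval $(I_c,I_c+u_*)$, and $\mathbb P\big(I_j+\max(W_{ji},0)<I_c\big)>0$ for every $j\ne i$.

For example, (A3) holds for any matrix with zero diagonal if the currents are uniform on an interval whose interior contains $[I_c-\max|W_{jl}|,\,I_c]$. Let $\Pi$ be the longest period of an orbit in $\Omega$.

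**Theorem 3.** *Fix a network and a law of the currents satisfying (A1), (A2) and (A3).*

1. *There are $c_1,c_2>0$ such that, for all small $\epsilon$,*

$$c_1\,\epsilon\log(1/\epsilon)\le\mathbb P(d<\epsilon)\le c_2\,\epsilon\log(1/\epsilon).$$

2. *For each $\delta>0$ there is $B$ such that, for all small $\epsilon$,*

$$\mathbb P\Big(B^{-1}\log(1/\epsilon)\le\Pi\le\#\mathcal R\le B\log(1/\epsilon)\ \Big|\ d<\epsilon\Big)\ge1-\delta.$$

*Proof.* **Item 1.** The upper bound is (10). For the lower bound take $i$ as in (A3). With positive probability, independently of $I_i$, all $j\ne i$ satisfy $I_j+\max(W_{ji},0)<I_c$. Started from $0$, these neurons never fire. Neuron $i$ then behaves as in section 2.1, with $w=W_{ii}$ and $u=I_i-I_c$.

Consider the intervals $[u_n,\,u_n+(1-\gamma)\epsilon)$. By (7), the $n$th interval lies in $[u_n,u_{n-1})\cap(0,u_*)$ whenever $n_0\le n\le T-n_0$, for a constant $n_0$. In particular these intervals are disjoint. If $u$ lies in the $n$th one, neuron $i$ has period $n$, and by (6) its potential at each spike after the first is one fixed number in $[\theta,\theta+\epsilon)$. So $d<\epsilon$. Summing over $n$ gives the lower bound.

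**Lower bound in item 2.** Suppose that $d<\epsilon$ and $\Pi\le m$. Some neuron $i$ comes within $\epsilon$ of $\theta$ on a periodic orbit. On that orbit it fires either at least once in every $m$ steps or never, so $I_i\in X_i(m)$. Take $m=\lfloor B^{-1}\log(1/\epsilon)\rfloor$. By (12) and item 1, the conditional probability of this event is at most $\delta/2$ when $B$ is large and $\epsilon$ is small.

**Upper bound in item 2.** By Lemma 1,

$$\#\mathcal R\le\prod_j(H_j+2).\tag{14}$$

We show that, given $d<\epsilon$, typically at most one factor is large.

Suppose that a raster plot has a finite label entry $k_j=t\ge1$. By items 2 and 3 of Lemma 1, $U_j(t;\eta^{k'})\in\Delta_{j,t}$ for one of the $(t+1)^{N-1}$ vectors $k'\in\{0,\dots,t\}^N$ with $k'_j=t$. Before time $t$, the sequence $\eta^{k'}$ does not depend on $I_j$. Hence, for $h\ge1$ and all values of the other currents,

$$\mathbb P\big(H_j\ge h\ \big|\ (I_l)_{l\ne j}\big)\le\phi(h):=\sum_{h\le t<\infty}(t+1)^{N-1}p_t.\tag{15}$$

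Note that $\phi(h)\to0$ as $h\to\infty$.

Next, put $\rho_i=(\mathcal R_i^0,\mathcal R_i^1)$. Both sets are almost surely finite, and by (A2) the shift maps both into $\mathcal R_i^0$. Their elements are therefore eventually periodic, so $\rho_i$ almost surely takes its values in a countable set. Given $\alpha>0$, we can thus choose a finite set $\mathcal Q_i$ of such values, independent of $\epsilon$, with

$$\mathbb E\big[(\#\mathcal R_i^0+\#\mathcal R_i^1)\,\mathbf 1_{\rho_i\notin\mathcal Q_i}\big]\le\alpha.$$

By (11),

$$\mathbb P\big(I_i\in X_i(T),\ \rho_i\notin\mathcal Q_i\big)\le3\alpha T\epsilon/\sigma.$$

Let $X_i^*$ be the union of the sets $X_i(T)$ associated with the values in $\mathcal Q_i$. It is deterministic, and its measure is at most $C_\alpha T\epsilon$, with $C_\alpha$ independent of $\epsilon$ and $i$. By (15),

$$\mathbb P\big(I_i\in X_i^*,\ H_j\ge h\text{ for some }j\ne i\big)\le N\phi(h)\,C_\alpha T\epsilon/\sigma.$$

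Finally, (9) gives $\mathbb P(H\ge2T)=O(\epsilon^2)$.

Suppose that $d<\epsilon$ and that none of these events occurs. Then some $i$ has $I_i\in X_i(T)\subset X_i^*$. So $H_j<h$ for $j\ne i$, and $H_i<2T$. By (14), $\#\mathcal R\le(2T+1)(h+1)^{N-1}$.

The excluded events have total probability at most

$$N\big(3\alpha+N\phi(h)C_\alpha\big)\,T\epsilon/\sigma+O(\epsilon^2).$$

Choose $\alpha$ small and then $h$ large. By item 1, this is at most $\frac\delta2\,\mathbb P(d<\epsilon)$ for small $\epsilon$. Increasing $B$ if necessary completes the proof. $\square$

**Remark.** The bound $2^{N\log d/\log\gamma}$ is a power of $1/d$ whose exponent is proportional to $N$. Under the hypotheses of Theorem 3 the typical order is $\log(1/d)$, and $N$ affects only the constants. At fixed size, a very small $d$ is therefore weak evidence of complex dynamics.

### 4.3 Optimality of the exponential rate.

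By (4), $K\to\infty$ as $\sigma\to0$. The base $K$ in Theorem 2 and in (13) is then correct up to a bounded term.

**Theorem 4.** *Fix $\gamma$, $\theta$ and $R\ge\theta$. There are $c,\sigma_0>0$ with the following property. For each $\sigma\le\sigma_0$ we have $K-c>1$, and there are networks of every large size $N$, satisfying (A1) and (A2), for which*

$$\#\Omega\ge(K-c)^N\qquad\text{and}\qquad d\le\theta\,(K-c)^{-N}$$

*with probability tending to $1$ as $N\to\infty$.*

*Proof.* Rescale so that $\theta=1$. Let $L$ be the largest integer with $(1-\gamma)^2\gamma^{L-1}\ge\sigma$. By (4), we can choose $c$ and $\sigma_0\le(1-\gamma)/8$ so that $1<K-c\le L-1$ for $\sigma\le\sigma_0$. Put

$$q=\lceil2\log_2N\rceil,\qquad h=2^{-q},\qquad n=N-q-2,\qquad\epsilon=L^{-n}.$$

The network has three parts.

- There are oscillators $j=0,\dots,n$, with currents uniform on $(I_c+u_L,\,I_c+u_L+\sigma)$. By (7) they all have period $L$.
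- There are switches $l=1,\dots,q$, with currents uniform on $[0,\sigma]$.
- There is one *reader*, with current $I$ uniform on $[0,\sigma]$ and no outgoing synapse. It receives the weight $(1-\gamma^L)w_j$ from oscillator $j$ and the weight $(1-\gamma)2^{-l}$ from switch $l$. Here $w_0=1/2$, and $w_1,\dots,w_n\in[0,(1-\gamma)/(4n)]$ are chosen below.

All weights and currents are nonnegative, so (A2) holds. The phases of the oscillators are arbitrary, so $\#\Omega\ge L^n\ge(L-1)^N$ for large $N$.

Fix the phases, and the states $b_l\in\{0,1\}$ of the switches. The subthreshold equation of the reader has the periodic solution

$$\bar V(t)=\frac{I}{1-\gamma}+\sum_{j=0}^nw_j\gamma^{m_j(t)}+\sum_{l=1}^qb_l2^{-l},$$

where $t-1-m_j(t)$ is the last firing time of oscillator $j$ before $t$. If $\max\bar V<1$, this is part of a true periodic orbit. The maximum is reached when $m_0(t)=0$. Indeed, at other times the term $j=0$ is lower by at least $(1-\gamma)/2$, while the terms $j\ge1$ add up to at most $(1-\gamma)/4$.

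At that time, the other phases can form any vector $m\in\{0,\dots,L-1\}^n$. Put

$$z_m=\frac12+\frac{I}{1-\gamma}+\sum_{j=1}^nw_j\gamma^{m_j}\in\Big[\frac12,\frac78\Big].$$

The switches can add any multiple of $h$ in $[0,1)$. Let $Y$ be the number of $m$ with $z_m\in(-\epsilon,0)+h\mathbb Z$. If $Y>0$ and $N$ is large, some periodic orbit has $1-\epsilon<\max\bar V<1$. Then $d<\epsilon\le(L-1)^{-N}$.

It remains to choose the weights. Draw $w_1,\dots,w_n$ independently and uniformly from their interval. A uniform variable on an interval of length $x$, reduced modulo $h$, has a density within a factor $1\pm h/x$ of $1/h$. Since $h\le N^{-2}$, this has two consequences.

- Given $w$, the variable $z_m$ has density $(1+O(1/N))/h$ modulo $h$, because of $I$.
- For $m\ne m'$, the difference $z_m-z_{m'}$ depends only on $w$ and also has density $(1+O(1/N))/h$ modulo $h$. To see this, fix all the weights except one $w_j$ with $m_j\ne m'_j$. The difference is then uniform on an interval of length at least $(1-\gamma)^2\gamma^L/(4n)$.

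So $(z_m,z_{m'})$ has density $(1+O(1/N))/h^2$ modulo $h$, uniformly in $m\ne m'$. As $L^n\epsilon=1$,

$$\mathbb EY=\frac{1+O(1/N)}{h},\qquad\mathbb E\,Y(Y-1)\le\frac{1+O(1/N)}{h^2}.$$

Chebyshev's inequality gives $\mathbb P(Y=0)=O(1/N)$. By Fubini's theorem, the same bound holds for some deterministic $w$. $\square$

**Remark.** For fixed $N$ and $\sigma\to0$, the bound on the period is asymptotically exact as well. Take $N$ uncoupled oscillators whose periods are the $N$ largest primes not exceeding $L$. By the prime number theorem their joint period is $(1-o(1))K^N$.

## 5 Discussion

### 5.1 Random synapses.

The simulations of [1] use zero currents and independent Gaussian weights with mean $0$ and variance $C^2/N$. Assumption (A1) fails there, and no fixed $R$ satisfies (A2). However, the rows $W_i$ of the matrix can play the role of the currents. In this section $\Omega$ is defined from all initial conditions in $\mathbb R^N$.

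**Theorem 5.** *There is $c_\gamma$, depending only on $\gamma$, such that the following holds in this ensemble, with $\kappa=c_\gamma\log^2(2+C/\theta)$. For fixed $\gamma$, $\theta$ and $C>0$, with probability $1-O(N^22^{-N})$, the set $\Omega$ is a finite union of periodic orbits and*

$$\#\Omega\le\kappa^N,\qquad d\ge\theta\,\kappa^{-N}.$$

*Proof.* Rescale so that $\theta=1$. We use two facts.

First, an $N\times N$ matrix of independent standard Gaussian variables has operator norm greater than $2\sqrt N+x$ with probability at most $e^{-x^2/2}$ [15, Theorem II.13]. So $\|W\|\le4C$ with probability at least $1-e^{-2N}$.

Second, a centred Gaussian density is at most $1/(x\sqrt{2\pi e})$ at a point $x>0$, whatever the variance. So every centred Gaussian variable $G$, possibly degenerate, satisfies

$$\mathbb P(x\le G\le x+y)\le\frac{y}{4x}\qquad(x,y>0).\tag{16}$$

Let $\mathcal B$ be the closed Euclidean ball of centre $0$ and radius $r\sqrt N$, with $r=5C/(1-\gamma)$. When $\|W\|\le4C$ we have $\|F(V)\|\le\gamma\|V\|+4C\sqrt N$. Then $\mathcal B$ is invariant and every trajectory enters it. The expectations below are not conditioned on this event.

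**Counting.** For $m\in\{0,1,\dots\}^N$, consider the initial conditions in the orthant $\prod_i[1-2^{m_i},+\infty)$. For deterministic $\zeta$, the variable $U_i(t;\zeta)$ is a centred Gaussian function of $W_i$. Moreover $\Delta_{i,t}\subset[1-\gamma,+\infty)$ for $t\ge1$. By (16), Lemma 2 applies with $\xi_i=W_i$ and

$$p_{i,t}=\min\Big(1,\frac{2^{m_i}\gamma^t}{4(1-\gamma)}\Big).$$

The mean number of raster plots issued from this orthant is thus at most $\prod_ic\,(m_i+1)$, where $c\ge2$ depends only on $\gamma$.

For $V\in\mathcal B$, take the least $m_i\ge0$ with $V_i\ge1-2^{m_i}$. Then $m_i\le1+\log_2(1+|V_i|)$, and concavity gives

$$\sum_i(m_i+1)\le bN,\qquad b=2+\log_2(1+r).$$

There are $\binom{\lfloor bN\rfloor}{N}\le(eb)^N$ such vectors $m$, and each has $\prod_i(m_i+1)\le b^N$. So the set $\mathcal R_{\mathcal B}$ of raster plots issued from $\mathcal B$ satisfies

$$\mathbb E\,\#\mathcal R_{\mathcal B}\le\kappa_0^N,\qquad\kappa_0=c\,e\,b^2.$$

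Define $\mathcal R_i^0$ and $\mathcal R_i^1$ as in Theorem 2, with initial conditions in the projection of $\mathcal B$. They do not depend on $W_i$. Projecting the same orthants shows that each has mean size at most $\kappa_0^N$.

**Distance.** Put $\epsilon=(2\kappa_0)^{-N}\le1/4$, and choose $T\ge1$ with $T=O(N)$ and $\gamma^Tr\sqrt N\le\epsilon$. Suppose that $\|W\|\le4C$ and $d<\epsilon$. Apply the alternatives (a) and (b) of Theorem 2 to a trajectory which has entered $\mathcal B$. They give $|U_i(n;\zeta)-1|\le2\epsilon$ for some $i$, where either $n\le T$ and $\zeta\in\mathcal R_i^1$, or $n=T$ and $\zeta\in\mathcal R_i^0$.

Given the other rows, each such inequality has probability at most $2\epsilon$, by (16). The total probability is at most $2\epsilon N(T+1)\kappa_0^N=O(N^22^{-N})$.

By Markov's inequality, $\#\mathcal R_{\mathcal B}\le(2\kappa_0)^N$ with probability at least $1-2^{-N}$. We conclude as in item 2 of Theorem 2, with $\mathcal B$ in place of $\mathcal M$. Finally, $2\kappa_0\le c_\gamma\log^2(2+C)$ for a suitable $c_\gamma$. $\square$

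The decay of $d$ with $N$ observed in [1] is thus at most exponential, at every fixed point of the $(\gamma,C)$ plane with $0<\gamma<1$.

### 5.2 Time dependent input.

In [1] the attractor is described by its global orbits, which are defined for all $t\in\mathbb Z$. This notion still makes sense under a stimulus, when periodicity is lost.

**Corollary 1.** *Add to the BMS model any fixed stimulus defined for $t\in\mathbb Z$, and assume (A1). The mean number of trajectories $(V(t))_{t\in\mathbb Z}$ contained in $\mathcal M$ is at most $K^N$.*

*Proof.* Two such trajectories with the same raster plot differ by at most $R\gamma^n$ in each coordinate, for every $n$. So they coincide. Any finite number of distinct trajectories therefore have distinct raster plots on $[s,+\infty)$, for all sufficiently negative $s$. Their total number is thus at most $\liminf_{s\to-\infty}\#\mathcal R_s$, where $\mathcal R_s$ is the repertoire of the network started at time $s$. Apply Theorem 1 and Fatou's lemma. $\square$

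However irregular a given stimulus is, it almost surely determines the response up to a finite choice.

### 5.3 Numerical precision.

Start on a periodic orbit, and suppose that each update is computed with an error smaller than $(1-\gamma)d$. By induction the accumulated error stays below $d$, so the raster plot is exact forever. Under (A1) and (A2), with $\gamma,R,\sigma$ fixed, (13) shows that $N\log_2K+O(\log N)$ binary places preserve all the periodic raster plots with high probability. In the Gaussian ensemble $O(N)$ places suffice.

### 5.4 Open questions.

Theorem 5 is one sided. We have not shown that $d$ is exponentially small in the active phase of the Gaussian ensemble. Theorem 4 is sharp as $N\to\infty$ for $\#\Omega$ and $d$, but its orbits are short. For the longest period we have proved sharpness only at fixed $N$, as $\sigma\to0$. Finally, if the reset subtracts a constant instead of erasing the potential, a neuron can reveal its initial condition at many spikes. Lemma 1 then fails, and we do not know whether the mean repertoire remains exponential in $N$.
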